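\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Integration Without Losers\\ in Two-Sided Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching mechanism is integration monotonic if no merger of communities ever hurts anyone. I study this property for $\kappa$ communities of $n$ men and $n$ women each, and for mechanisms that are anonymous across communities and local, meaning that a population's matching depends only on how its members rank one another. I show that the property works against its purpose. At every preference profile, and in every population short of the whole society, the matching chosen is either Pareto dominated or completely segregated.

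I then determine how efficient these mechanisms can be when preferences are independent and uniformly random. If $n\to\infty$ and $\pi^2\kappa/(6\log n)\to\theta$, the highest attainable probability of Pareto optimality in all populations converges to $(1-\theta)e^{\theta}$ when $\theta<1$, and to zero otherwise. Approximate Pareto optimality has a second threshold, at $\kappa$ of order $\log^2 n$. Without anonymity, local integration monotonic mechanisms still fail Pareto optimality with high probability once $\kappa\ge(\log n)^{2+\varepsilon}$.
\end{abstract}

\section{Introduction}

In the marriage problem (MP) of Gale and Shapley (1962), men and women rank each other and a mechanism decides who marries whom. The markets that this model describes are often split into separate {\it communities}, such as school districts or regional clearinghouses. Any set of communities may merge into a {\it population}, and all of them together form the {\it society}. A merger gives everyone more potential partners, and also more rivals.

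Ortega (2018) asks whether a mechanism can promise that mergers have no losers. He calls this promise {\it integration monotonicity} (IM), and shows that it is incompatible with Pareto optimality. His proof uses one preference profile, with three couples and cyclic tastes. It leaves open whether the conflict is a rare accident or the typical case, and it does not say what an IM mechanism can deliver.

I answer these questions for mechanisms with two further properties. A mechanism is {\it local} if it matches a population using only the preferences of its members over each other. It is {\it anonymous} if it ignores the names of the communities. Deferred acceptance has both properties. Except in the Conclusion, each of the $\kappa$ communities has $n$ men and $n$ women.

My first result holds at every preference profile. Suppose that a local and anonymous IM mechanism matches a population of $k<\kappa$ communities. Then at least a share $1-k/\kappa$ of those who marry outside their community can be made strictly better off, all at once, without hurting anyone (Proposition \ref{p:seg}). In particular, {\it if the matching is Pareto optimal, nobody marries outside their community.} So, until the last community joins, efficiency and the promise of no losers can be reconciled only by segregation.

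Perhaps surprisingly, segregation can be Pareto optimal even when agents have no taste for their own community. Suppose that preferences are independent and uniformly random, and that
\[
n\to\infty,\qquad \frac{\pi^2}{6}\cdot\frac{\kappa}{\log n}\to\theta .
\]
My second result is that the best local and anonymous IM mechanism is Pareto optimal in all populations with limiting probability $(1-\theta)e^\theta$ if $\theta<1$, and zero if $\theta\ge1$ (Proposition \ref{p:exact}). With a fixed number of large communities, Ortega's impossibility therefore disappears at almost all profiles. Beyond $(6/\pi^2)\log n$ communities, every mechanism in the class fails at almost all profiles.

Such a failure might concern only a handful of agents. My third result finds where it becomes widespread. I measure the inefficiency of a matching by the largest share of agents who can be helped without hurting anyone. If $\kappa/\log^2n\to0$, some local and anonymous IM mechanism has vanishing expected inefficiency in every population. If $\kappa/\log^2n\to\infty$, there are populations in which the expected inefficiency of every such mechanism tends to one (Proposition \ref{p:approx}).

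Finally, dropping anonymity does not help much. If $\kappa\ge(\log n)^{2+\varepsilon}$ for a fixed $\varepsilon>0$, then with high probability no local IM mechanism is Pareto optimal in all populations at the realized profile (Proposition \ref{p:local}). All of my negative results use locality.

Section \ref{s:lit} reviews earlier work and Section \ref{s:model} sets up the model. Section \ref{s:results} proves the segregation result. Section \ref{s:random} studies random markets, and Section \ref{s:conc} concludes. Two probabilistic lemmas are proved in the Appendix.

\section{Related Literature}\label{s:lit}

The closest paper is Ortega (2018), whose model I use. His impossibility result needs neither locality nor anonymity, but concerns a single profile. By adding these assumptions, I obtain a conclusion about every profile and the limiting frequency of the conflict.

Kamada and Kojima (2026) also ask whether integration can benefit everyone. They show that mechanisms with a standard list of desirable properties cannot be monotone under integration, and they characterize conditions under which monotonicity can be reconciled with such properties. Hafalir, Kojima and Yenmez (2022) give conditions on districts' admission rules under which interdistrict school choice hurts no student. These papers identify environments in which axioms are compatible. I take an environment in which they are not, and ask how much efficiency can be retained.

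A second group of papers fixes the solution concept and counts or measures the losses from integration. It covers marriage markets (Ortega, 2019), school choice (Aue, Klein and Ortega, 2020), housing markets (Kumar, Manocha and Ortega, 2022), and comparisons across types of market (Gersbach and Haller, 2021). Here losses are forbidden, and I optimize over mechanisms. I know of no earlier threshold result for that problem.

IM descends from the population monotonicity of Sprumont (1990), and Chambers and Hayashi (2020) show that it conflicts with efficiency in exchange economies. The proof of Proposition \ref{p:seg} copies communities. Replication goes back to Debreu and Scarf (1963), and Ortega (2019) uses it to build markets with large losses. Averaging over symmetric enlargements of a population is the method by which Immorlica, Mahdian and Mirrokni (2008) bound cross-monotonic cost sharing schemes. The step that I add is to copy each community in turn and superimpose the resulting matchings, which produces a Pareto improvement in the original population.

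In random markets I represent preferences by uniform costs, following Knuth (1976) and Pittel (1989). Pittel (1992) and Ashlagi, Braverman and Zhao (2023) use union bounds to describe all stable matchings at once, and Lemma \ref{l:count} serves that purpose for Pareto optimal matchings. The constant $\pi^2/6$ comes from Aldous's (2001) solution of the random assignment problem.

\section{Model}\label{s:model}

The society $S$ consists of $\kappa\ge2$ disjoint communities. Each has $n$ men and $n$ women, numbered from $1$ to $n$. A population is a nonempty set $P\subseteq S$ of communities, and its members are the agents of those communities. Each agent $i$ has a strict preference $\succ_i$ over the agents of the other gender in the society, and considers staying single to be the worst outcome. I write $\succcurlyeq_i$ for the weak preference and $\succ$ for the profile.

A {\it matching} $\mu$ of $P$ is a set of disjoint couples of members of $P$, and $\mu(i)$ is the outcome of agent $i$. It is {\it perfect} if nobody is single. A man--woman pair is {\it internal} if both belong to the same community, and {\it mixed} otherwise. A matching is {\it segregated} if it has no mixed couple. A {\it matching scheme} $\sigma$ specifies a matching $\sigma(\cdot,P)$ of every population $P$. A {\it mechanism} assigns a scheme to every profile.

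\subsection{Efficiency}

A matching $\nu$ of $P$ is a {\it weak improvement} on $\mu$ if $\nu(i)\succcurlyeq_i\mu(i)$ for every member $i$.

\begin{definition}[Inefficiency and Pareto optimality]
The inefficiency $g(\mu)$ of a matching of $P$ is the largest share of the members of $P$ who are strictly better off in a single weak improvement on $\mu$. The matching is Pareto optimal if $g(\mu)=0$. A scheme is Pareto optimal if its matching is Pareto optimal in every population.
\end{definition}

Let $u=(m_u,w_u)$ and $v=(m_v,w_v)$ be disjoint couples. The arc $u\to v$ is {\it improving} if $m_u$ and $w_v$ prefer each other to their spouses. The weak improvements on a perfect matching are exactly the matchings obtained by remarrying along disjoint cycles of improving arcs. Hence a matching is Pareto optimal if and only if it is perfect and has no improving cycle.

\subsection{Pro-Integration Mechanisms}

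\begin{definition}[Integration monotonicity; Ortega, 2018]
A mechanism is IM if, at every profile, its scheme satisfies $\sigma(i,P')\succcurlyeq_i\sigma(i,P)$ for all $P\subseteq P'$ and all members $i$ of $P$.
\end{definition}

\begin{definition}[Locality]
A mechanism is local if, for every $P$, the matching $\sigma(\cdot,P)$ depends only on how the members of $P$ rank one another.
\end{definition}

A map between communities acts on agents by keeping their gender and number.

\begin{definition}[Anonymity]
A mechanism is anonymous if permuting the communities in the profile permutes the scheme in the same way.
\end{definition}

Anonymity does not require equal treatment of the agents within a community. I use the last two properties through the following consequence. Suppose that a bijection from a population $Q$ to a population $P$ carries the preferences within $Q$ at one profile to the preferences within $P$ at another. Then it carries the matching chosen for $Q$ at the first profile to the matching chosen for $P$ at the second. To see this, extend the bijection to a permutation of $S$, and apply anonymity and then locality.

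A {\it segregating mechanism} applies one fixed rule to the internal preferences of each community, and matches every population by the union of the results. Every segregating mechanism is local, anonymous and IM.

\section{Results}\label{s:results}

When some members of a community marry outsiders, a copy of that community would have the same claim on the same outsiders. An IM mechanism must honour both claims if both communities are present. The next result shows that it can do so only if the original matching was wasteful.

\begin{proposition}\label{p:seg}
Take a local and anonymous IM mechanism, any profile, and any population $P$ of $k<\kappa$ communities. There is a weak improvement on $\sigma(\cdot,P)$ under which both members of at least a share $1-k/\kappa$ of its mixed couples are strictly better off. In particular, if $\sigma(\cdot,P)$ is Pareto optimal, then it is segregated.
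\end{proposition}

\begin{proof}
Let $\mu=\sigma(\cdot,P)$ and fix $C\in P$. Let $\rho:S\to P$ be the identity on $P$ and send every other community to $C$. Call an agent $i$ a copy of $\rho(i)$. Each member of $C$ has $\kappa-k+1$ copies, counting himself or herself, and every other member of $P$ has one.

Define a new profile in which $i$ prefers $j$ to $j'$ whenever $\rho(i)$ prefers $\rho(j)$ to $\rho(j')$ at the original profile. Copies of the same agent are ranked arbitrarily. Let $\tau_C$ be the matching of $S$ that the mechanism chooses at the new profile.

Every agent $i$ belongs to a population $Q$ that $\rho$ maps bijectively onto $P$: take $P$ itself, or $P$ with $C$ replaced by the community of $i$. By locality and anonymity, $\rho$ carries the matching chosen for $Q$ to $\mu$. Applying IM to $Q\subseteq S$ gives
\begin{equation}\label{e:copy}
\rho(\tau_C(i))\ \succcurlyeq_{\rho(i)}\ \mu(\rho(i))\qquad\text{for every agent } i.
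\end{equation}
In particular, all copies of an agent who is married in $\mu$ are married in $\tau_C$.

Now build a bipartite multigraph on the members of $P$. For each $C\in P$ and each couple $(m,w)$ of $\tau_C$, draw an edge between $\rho(m)$ and $\rho(w)$, where $\rho$ is the map associated with $C$. This multigraph has three properties.
\begin{enumerate}
\item By \eqref{e:copy}, the two ends of every edge weakly prefer each other to their outcomes in $\mu$.
\item Every degree is at most $(\kappa-k+1)+(k-1)=\kappa$, with equality for the agents who are married in $\mu$.
\item A mixed pair is joined by at most $k$ edges. Indeed, for each $C$, one member of the pair lies outside $C$ and has a single copy, so $\tau_C$ contributes at most one such edge.
\end{enumerate}
By K\"onig's (1916) theorem, the edges of a bipartite multigraph with degrees at most $\kappa$ can be partitioned into $\kappa$ matchings. Each of these covers every vertex of degree $\kappa$. By properties 1 and 2, each is a weak improvement on $\mu$.

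By property 3, a mixed couple of $\mu$ belongs to at most $k$ of the $\kappa$ matchings. So one of them retains at most a share $k/\kappa$ of the mixed couples. Since preferences are strict, the members of the remaining mixed couples are strictly better off in it.
\end{proof}

Suppose that the whole scheme is Pareto optimal at some profile, and let $P\ne S$. Then $\sigma(\cdot,P)$ is segregated. Its restriction to a community $C$ is a weak improvement on the Pareto optimal matching $\sigma(\cdot,C)$, and so equals it. Therefore
\begin{equation}\label{e:union}
\sigma(\cdot,P)=\bigcup_{C\in P}\sigma(\cdot,C)\qquad\text{for every } P\ne S.
\end{equation}
No merger short of complete integration changes a single marriage.

The conditions $k<\kappa$, anonymity and locality are all needed. Start with the segregating mechanism that selects each community's men-optimal stable matching (MOSM). In the whole society, it can switch to the society's MOSM whenever this hurts nobody, and it remains local, anonymous and IM. Without anonymity, two designated communities can make the same switch to their joint MOSM whenever both are present. Without locality, a mechanism can use the MOSM in all populations at those profiles where the resulting scheme has no losers, and segregate otherwise. Each variant sometimes produces a Pareto optimal matching with mixed couples.

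\section{Efficiency of Pro-Integration Mechanisms in Random Markets}\label{s:random}

In a {\it random extended MP}, all preference lists are independent and uniformly distributed. I generate them from independent {\it costs} $x_{mw}$ and $y_{mw}$, uniform on $[0,1]$. Man $m$ prefers women with a lower $x_{mw}$, and woman $w$ prefers men with a lower $y_{mw}$. Mechanisms observe only the resulting rankings.

For a couple $u$, let $X_u$ and $Y_u$ be the costs of the husband and the wife. If couples $u$ and $v$ are formed without reference to the costs of the pair $(m_u,w_v)$, the arc $u\to v$ is improving with conditional probability $X_uY_v$. Different arcs involve different pairs. Around any cycle,
\begin{equation}\label{e:cycle}
\prod_{\text{arcs }u\to v}X_uY_v=\prod_{\text{couples }u}X_uY_u .
\end{equation}
A community that wants to avoid improving cycles with its neighbours should thus make $\sum_uX_uY_u$ small. Lemma \ref{l:comm} shows that the best it can achieve is about $\zeta/\log n$, where $\zeta=\pi^2/6$.

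I use three published results.
\begin{itemize}
\item {\it Random assignment.} Let $A_n$ be the minimum total cost of a perfect matching in an $n\times n$ array of independent uniform $[0,1]$ costs. Then $\EE A_n\to\zeta$ (Aldous, 1992, 2001) and $\operatorname{Var}A_n\to0$ (Talagrand, 1995).
\item {\it Harris's (1960) inequality.} For independent random variables, increasing events are positively correlated. An increasing and a decreasing event are negatively correlated.
\item {\it Janson's (1990) inequality.} Let arcs be open independently, and take a family of sets of arcs. Let $\lambda$ be the expected number of sets that are entirely open. Let $\Delta$ be the sum, over ordered pairs of distinct intersecting sets, of the probability that both are entirely open. Then the probability that no set is entirely open is at most $e^{-\lambda+\Delta/2}$.
\end{itemize}

Logarithms are natural, $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$. The letter $K$ denotes constants that may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$.

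Put $\delta=(\log n)^{-1/2}$ and $\eta=(\log n)^3/n$. For an internal pair $(m,w)$, define
\[
\bar x_{mw}=x_{mw}+\eta,\qquad
\hat x_{mw}=\frac{\text{rank of $w$ among the women of $m$'s community}}{n}+\eta ,
\]
where the rank is taken in $m$'s list. Define $\bar y_{mw}$ and $\hat y_{mw}$ in the same way, and write $\bar X_u,\bar Y_u,\hat X_u,\hat Y_u$ for their values at a couple $u$. The hatted quantities are observable within the community. A community is {\it regular} if
\begin{itemize}
\item[(R1)] all its ratios $\hat x_{mw}/\bar x_{mw}$ and $\hat y_{mw}/\bar y_{mw}$ lie in $[1-\delta,1+\delta]$, and
\item[(R2)] for all $s,t>0$, at most $8n^2st$ of its pairs satisfy $\bar x_{mw}\le s$ and $\bar y_{mw}\le t$.
\end{itemize}
For a perfect matching $\mu$ of a community, let $Z(\mu)=\sum_{u\in\mu}\bar X_u\bar Y_u$. Let $\mu^*$ be the minimizer of $Z$, which is almost surely unique. It is Pareto optimal, because remarrying along an improving cycle lowers $Z$.

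\begin{lemma}\label{l:comm}
The following hold for a single community as $n\to\infty$.
\begin{itemize}
\item[(a)] The probability that it is not regular vanishes faster than every power of $1/n$.
\item[(b)] For each $\varepsilon>0$, with high probability all its perfect matchings satisfy
\[
\sum_u\min(X_u,\delta)\min(Y_u,\delta)\ge\frac{\zeta-\varepsilon}{\log n}.
\]
\item[(c)] $\EE\big[(Z(\mu^*)\log n-\zeta)_+^2\big]\to0$.
\item[(d)] Conditional on $\mu^*$ and the costs of its couples, the arcs in any given set are all improving with probability at most the product of $X_uY_v$ over those arcs.
\end{itemize}
\end{lemma}

\subsection{Exact Pareto Optimality}

Let $p(n,\kappa)$ be the maximum, over local and anonymous IM mechanisms, of the probability that the scheme chosen in a random extended MP is Pareto optimal.

\begin{proposition}\label{p:exact}
If $n\to\infty$ and $\pi^2\kappa/(6\log n)\to\theta\in[0,\infty]$, then
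\[
p(n,\kappa)\to
\begin{cases}
(1-\theta)e^{\theta}&\text{if }\theta<1,\\
0&\text{if }\theta\ge1.
\end{cases}
\]
The limit is attained by a segregating mechanism.
\end{proposition}

\begin{proof}
In both cases the claimed limit equals $\exp(-\sum_{\ell\ge2}\theta^\ell/\ell)$.

\medskip\noindent{\it Upper bound.} We may assume that $\theta>0$, so that $\kappa\to\infty$. Fix an integer $L\ge2$ and a number $t\in(0,\theta)$. Write $t=c(\zeta-\varepsilon)$ with $c,\varepsilon>0$ and $c\zeta<\theta$. Put $\kappa'=\lfloor c\log n\rfloor$ and $z=(\zeta-\varepsilon)/\log n$, so that $\kappa'z\to t$.

Take any local and anonymous IM mechanism. Let $\mu_C=\sigma(\cdot,C)$ if this matching is perfect, and let $\mu_C$ be a fixed perfect matching of $C$ otherwise. By locality, $\mu_C$ depends only on the internal costs of $C$. Call a cycle of couples of $\bigcup_C\mu_C$ {\it short} if it has between $2$ and $L$ couples, all from different communities. Once $\kappa>L$, equation \eqref{e:union} shows that the scheme cannot be Pareto optimal if a short cycle is improving.

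By Lemma \ref{l:comm}(b) and Markov's inequality, with high probability at least $\kappa'$ communities satisfy the inequality in that lemma. Condition on internal costs for which this is so, and keep $\kappa'$ such communities. For their couples we can choose numbers $a_u\le\min(X_u,\delta)$ and $b_u\le\min(Y_u,\delta)$ such that $\sum_{u\in\mu_C}a_ub_u=z$ in each community.

Call an arc $u\to v$ between two of these communities {\it open} if $x_{m_uw_v}<a_u$ and $y_{m_uw_v}<b_v$. Open arcs are improving, and arcs are open independently with probabilities $a_ub_v$. As in \eqref{e:cycle}, the expected number of open short cycles is
\[
\lambda=\sum_{\ell=2}^L\frac{\kappa'(\kappa'-1)\cdots(\kappa'-\ell+1)}{\ell}\,z^\ell\ \to\ \sum_{\ell=2}^L\frac{t^\ell}{\ell}.
\]
To bound $\Delta$, fix a short cycle $\gamma$. If another short cycle shares an arc with $\gamma$, its remaining arcs form between $1$ and $L$ paths, each with its endpoints on $\gamma$ and its interior off $\gamma$. The probabilities that such paths are open sum to at most
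\[
\sum_{u,v\in\gamma}a_ub_v\sum_{j=0}^{L}(\kappa'z)^j=O(\delta^2).
\]
Hence $\Delta=O(\delta^2\lambda)\to0$. These estimates do not depend on the mechanism, so Janson's inequality gives
\[
\limsup p(n,\kappa)\le\exp\Big(-\sum_{\ell=2}^Lt^\ell/\ell\Big).
\]
Now let $L\to\infty$ and $t\uparrow\theta$.

\medskip\noindent{\it Lower bound.} We may assume that $\theta<1$, so that $\kappa=O(\log n)$. An {\it improving path} of a matching is a sequence $u_1\to\cdots\to u_j$ of $j\ge1$ distinct couples joined by improving arcs. Let each community choose, among its Pareto optimal matchings, one that minimizes
\[
\Psi(\mu)=\sum_{\text{improving paths of }\mu}\hat Y_{u_1}\hat X_{u_j}.
\]
Ties are broken by a fixed order on the matchings of the numbered agents. This rule uses only internal rankings, so it defines a segregating mechanism.

Give an improving path the weight $Y_{u_1}X_{u_j}$. Let $W_C$ be the total weight of the improving paths of the matching chosen by $C$, and let $W=\sum_CW_C$. Write $\mu_C^*$ for the minimizer of $Z$ in $C$, and $Z_C$ for its value. With high probability all communities are regular, and then (R1) gives
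\[
W_C\le(1+o(1))\,\Psi(\mu^*_C)\le(1+o(1))(Z_C+R_C),
\]
where $R_C$ is the sum of $\bar Y_{u_1}\bar X_{u_j}$ over the improving paths of $\mu_C^*$ with $j\ge2$.

Condition on $\mu_C^*$ and the costs of its couples. By Lemma \ref{l:comm}(d), the expectation of $R_C$ is at most $\sum_{j\ge2}Z_C^j$, which is at most $2Z_C^2$ when $Z_C\le1/2$. Lemma \ref{l:comm}(c) gives
\[
\EE\sum_CZ_C^2=O(1/\log n)\qquad\text{and}\qquad\EE\Big(\sum_CZ_C-\theta\Big)_+\to0.
\]
It follows that $\max_CZ_C$ and $\sum_CR_C$ tend to zero in probability. Consequently, so do $\max_CW_C$ and $(W-\theta)_+$.

Condition now on all internal costs. No improving cycle lies within a community. So every candidate for an improving cycle consists of $\ell\ge2$ improving paths within communities, joined by $\ell$ arcs between communities. The probability $q_\gamma$ that a candidate $\gamma$ is improving equals the product of the weights of its paths. Each candidate can be listed starting from any of its $\ell$ paths. When $W<1$, we thus have
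\[
\sum_\gamma q_\gamma\le\sum_{\ell\ge2}\frac{W^\ell}{\ell},\qquad \max_\gamma q_\gamma\le\max_CW_C .
\]
The event that $\gamma$ is not improving is increasing in the costs of mixed pairs. By Harris's inequality, the probability that no candidate is improving is at least
\[
\prod_\gamma(1-q_\gamma)\ \ge\ \exp\Big(-\frac{1}{1-\max_CW_C}\sum_{\ell\ge2}\frac{W^\ell}{\ell}\Big).
\]
If the society has no improving cycle, then no population has one. Taking expectations gives $\liminf p(n,\kappa)\ge(1-\theta)e^\theta$.
\end{proof}

The case $\theta=0$ can be read without any reference to locality or anonymity. If $\kappa=o(\log n)$, then with high probability the realized profile admits a scheme that is Pareto optimal in every population and in which no merger has losers.

\subsection{Approximate Pareto Optimality}

The cycles behind the upper bound in Proposition \ref{p:exact} involve few agents. To show that inefficiency eventually becomes widespread, I need to know that Pareto optimal matchings are scarce.

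\begin{lemma}\label{l:count}
For each integer $r\ge0$ there is a constant $K_r$ with the following property. Fix $s\ge2$ disjoint couples, and let $\mathcal A$ be the event that there is no improving cycle among them. Then
\[
\EE\Big[\mathbf 1_{\mathcal A}\prod_u(X_uY_u)^r\Big]\le\Big(\frac{K_r(\log s)^{r+2}}{s^{r+1}}\Big)^{s}.
\]
\end{lemma}

With $r=0$, the lemma implies that a random MP with $s$ agents per side has at most $(K_0\log^2s)^s$ Pareto optimal matchings in expectation. This is the source of the second threshold.

\begin{proposition}\label{p:approx}
There is an absolute constant $K$ such that the following hold in every random extended MP with $n\ge2$.
\begin{itemize}
\item[(i)] Some segregating mechanism satisfies, in every population $P$ of $k$ communities,
\[
\EE\, g(\sigma(\cdot,P))\le K\frac{\sqrt k}{\log n}.
\]
\item[(ii)] Every local and anonymous IM mechanism satisfies, in every population $P$ of $k$ communities,
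\[
\EE\, g(\sigma(\cdot,P))\ge1-\frac k\kappa-K\frac{\log(kn)}{\sqrt k}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
{\it Part (i).} By enlarging $K$, we may assume that $n$ is large and $k\le\log^2n$. Let each community choose a perfect matching that minimizes
\[
\Theta(\mu)=\sum_u\hat X_u\hat Y_u+\frac1n\sum_{\text{improving }u\to v}\log_+\frac{1}{n\hat X_u\hat Y_v},
\]
with ties broken as before. Let $\Theta_C$ be the minimum in community $C$.

I first record a deterministic estimate. For $a>0$, let $\varphi_a(t)=t\log_+(a/t)$. If $\mu$ and $\mu'$ are perfect matchings of two regular communities, possibly the same one, then
\begin{equation}\label{e:phi}
\sum_{u\in\mu,\ v\in\mu'}\varphi_a(\bar X_u\bar Y_v)\le Kan^2\big(Z(\mu)+Z(\mu')\big).
\end{equation}
To prove it, write $z_u=\bar X_u\bar Y_u$, and fix $v$ and an integer $j\ge0$. Consider the couples $u$ with $z_u\le z_v$ and $2^{-j-1}a<\bar X_u\bar Y_v\le2^{-j}a$. With $s=2^{-j}a/\bar Y_v$, they satisfy $\bar X_u\le s$ and $\bar Y_u\le2z_v/s$. By (R2) there are at most $16n^2z_v$ of them, and each contributes at most $(j+1)2^{-j}a$. Summing over $j$ and $v$ gives at most $Kan^2Z(\mu')$. The terms with $z_v<z_u$ are bounded symmetrically, which proves \eqref{e:phi}.

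Next I bound $\Theta_C$. In regular communities, (R1) shows that $\hat X_u\hat Y_v$ and $\bar X_u\bar Y_v$ differ by a factor of at most $2$. So, if $C$ is regular,
\[
\Theta_C\le\Theta(\mu_C^*)\le2Z(\mu_C^*)+\frac1n\sum_{\substack{u\to v\text{ improving}\\ \text{in }\mu_C^*}}\log_+\frac{2/n}{\bar X_u\bar Y_v}.
\]
By Lemma \ref{l:comm}(d), the expectation of the last sum is at most $\EE\sum_{u,v\in\mu_C^*}\varphi_{2/n}(\bar X_u\bar Y_v)$. All these quantities are bounded by a power of $n$, so the irregular case is negligible by Lemma \ref{l:comm}(a). Using \eqref{e:phi} and Lemma \ref{l:comm}(c), we obtain
\begin{equation}\label{e:theta}
\EE\,\Theta_C\le K/\log n .
\end{equation}

Now take a weak improvement on $\sigma(\cdot,P)$ that helps as many agents as possible. Its cycles cover $T=kn\,g(\sigma(\cdot,P))$ couples. Put $a=1/(n\sqrt k)$. Sum the inequality $1\le t/a+\log(a/t)$ over these couples, with $t=\hat X_u\hat Y_u$, and regroup the logarithms by arcs as in \eqref{e:cycle}. This gives
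\[
T\le\frac1a\sum_u\hat X_u\hat Y_u+\sum_{\text{improving }u\to v}\log_+\frac{a}{\hat X_u\hat Y_v},
\]
where both sums now range over the whole population.

The first term is at most $n\sqrt k\sum_{C\in P}\Theta_C$. Since $a\le1/n$, arcs within communities contribute at most $n\sum_{C\in P}\Theta_C$ to the second term. For arcs between communities, condition on internal costs under which all $k$ communities are regular. The expected contribution of such an arc is at most $\varphi_{2a}(\bar X_u\bar Y_v)$. By \eqref{e:phi}, these add up to at most
\[
Kan^2k\sum_{C\in P}Z(\sigma(\cdot,C))\le Kn\sqrt k\sum_{C\in P}\Theta_C .
\]
Lemma \ref{l:comm}(a) and \eqref{e:theta} now give $\EE T\le Knk^{3/2}/\log n$, as required.

\medskip\noindent{\it Part (ii).} We may assume that $k<\kappa$. Put $N=kn$ and $s=\lceil Bn\sqrt k\log N\rceil$, where $B\ge2$ is a constant with $B^2\ge2eK_0$. We may also assume that $s\le N$, since otherwise the bound is trivial.

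The population has $kn^2$ internal pairs. By Lemma \ref{l:count} with $r=0$, the probability that some $s$ disjoint internal couples have no improving cycle among them is at most
\[
\binom{kn^2}{s}\Big(\frac{K_0\log^2s}{s}\Big)^s\le\Big(\frac{eK_0\,kn^2\log^2N}{s^2}\Big)^s\le2^{-s}.
\]
Outside this event, every Pareto optimal matching of $P$ has at most $s-1$ internal couples.

Let $\nu$ be the weak improvement on $\sigma(\cdot,P)$ given by Proposition \ref{p:seg}, and let $\nu'$ be a Pareto optimal weak improvement on $\nu$. An agent who is not strictly better off in $\nu'$ than in $\sigma(\cdot,P)$ has the same spouse in all three matchings. At most $Nk/\kappa$ such couples are mixed, and at most $s-1$ are internal. Therefore
\[
\EE\,g(\sigma(\cdot,P))\ge1-\frac k\kappa-\frac{s-1}{N}-2^{-s}\ge1-\frac k\kappa-K\frac{\log N}{\sqrt k}.\qedhere
\]
\end{proof}

If $\kappa=o(\log^2n)$, part (i) makes the expected inefficiency vanish in every population. If $\kappa/\log^2n\to\infty$, we can choose $k$ with $k/\log^2n\to\infty$ and $k/\kappa\to0$, and part (ii) makes it tend to one. Between $\log n$ and $\log^2n$ communities, exact Pareto optimality is out of reach for these mechanisms, but approximate Pareto optimality is not.

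\subsection{Mechanisms That Are Not Anonymous}

Without anonymity, copies of a community need not be treated alike. However, a local mechanism that matches $P\cup\{C\}$ still cannot see how the members of $C$ rank the communities that may join later. This suffices for a slightly weaker bound.

\begin{proposition}\label{p:local}
Fix $\varepsilon>0$, and let $n\to\infty$ with $\kappa\ge(\log n)^{2+\varepsilon}$. With high probability, the profile of a random extended MP is one at which no local IM mechanism chooses a Pareto optimal scheme.
\end{proposition}

\begin{proof}
Fix a set $S_0$ of $\kappa_0=\lceil(\log n)^{2+\varepsilon}\rceil$ communities, and let $k=\lceil(\log n)^{2+\varepsilon/2}\rceil$. The {\it score} of a perfect matching is the average of $\log(X_uY_u)$ over its couples. I show that two bounds on scores hold with high probability, and that together they exclude a Pareto optimal scheme.

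\medskip\noindent{\it Pareto optimal matchings have low scores.} Fix an integer $r\ge8/\varepsilon$ and a population with $N\in\{kn,(k+1)n\}$ men. Sum Lemma \ref{l:count} over its $N!\le N^N$ perfect matchings and apply Markov's inequality. With probability at least $1-2^{-N}$, all its Pareto optimal matchings have score at most
\[
-\log N+\Big(1+\frac2r\Big)\log\log N+\frac{\log(2K_r)}{r}\ \le\ \beta:=-\log n-\Big(1+\frac\varepsilon4\Big)\log\log n+K,
\]
where $K$ depends on $\varepsilon$. There are at most $2^{\kappa_0}$ such populations in $S_0$, and $\kappa_0=o(N)$. So with high probability the bound holds in all of them.

\medskip\noindent{\it Nearly segregated matchings have high scores.} For a man $m$ in $S_0$, let $\xi_m$ be the minimum of $x_{mw}y_{mw}$ over the women of his community, and let $\xi_m'$ be the minimum over all women in $S_0$. Put
\[
D_m=\log_+\frac{1}{\xi_m\,n\log n}+\log_+\frac{1}{\xi_m'\,\kappa_0n\log n}.
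\]
We have $\PP(x_{mw}y_{mw}\le z)=z(1+\log(1/z))$ for $0<z\le1$. By a union bound, each of the two terms of $D_m$ exceeds $t$ with probability at most $K(1+t)e^{-t}$. Hence $\EE D_m\le K$, and with high probability the average of $D_m$ over the men in $S_0$ is at most $\sqrt{\log\log n}$. In that case, every perfect matching of $S_0$ with at most $2kn$ mixed couples has score at least
\begin{equation}\label{e:high}
-\log n-\log\log n-\frac{2k}{\kappa_0}\log\kappa_0-\sqrt{\log\log n}\ >\ \beta
\end{equation}
for large $n$.

\medskip\noindent{\it The contradiction.} Fix costs that satisfy both bounds, and suppose that a local IM mechanism chooses a Pareto optimal scheme $\sigma$. For $C\in Q$, let $f(C,Q)$ be the sum, over the members of $C$, of the logarithm of the cost of their spouse in $\sigma(\cdot,Q)$.

For every $Q\subseteq S_0$ with $k+1$ communities, the average of $f(C,Q)$ over $C\in Q$ is at most $n\beta$. Averaging over $Q$, we find a population $P\subseteq S_0$ of $k$ communities such that the average of $f(C,P\cup\{C\})$ over $C\in S_0\setminus P$ is at most $n\beta$. Since $\sigma(\cdot,P)$ also has score at most $\beta$,
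\begin{equation}\label{e:promise}
\sum_{C\in P}f(C,P)+\sum_{C\in S_0\setminus P}f(C,P\cup\{C\})\le\kappa_0n\beta .
\end{equation}

Change the profile as follows. For each $C\in S_0\setminus P$, the members of $C$ move everyone outside $P\cup\{C\}$ to the bottom of their lists. By locality, the matchings of $P$ and of each $P\cup\{C\}$ do not change. Let $\tau$ be the matching of $S_0$ chosen at the new profile.

By IM, every agent does at least as well in $\tau$ as in the matching counted for that agent in \eqref{e:promise}. So $\tau$ is perfect, and none of its couples joins two different communities outside $P$. It therefore has at most $2kn$ mixed couples. Moreover, no agent's spouse in $\tau$ is one whom that agent demoted, so the comparisons also hold in terms of the original costs. By \eqref{e:promise}, the score of $\tau$ under those costs is at most $\beta$. This contradicts \eqref{e:high}.
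\end{proof}

\section{Conclusion}\label{s:conc}

For local and anonymous mechanisms, the promise that mergers have no losers is compatible with Pareto optimality only through segregation, except in the fully integrated society. With uniformly random preferences, suitably chosen segregation can be exactly efficient up to order $\log n$ communities, and approximately efficient up to order $\log^2n$. No other IM mechanism in the class moves either threshold.

The segregation result also extends to the two settings that Ortega (2018) raises in his conclusion. In both, suppose that each community in $P$ has a counterpart of the same composition outside $P$, and require anonymity only between communities of the same composition.

{\it 1. Unbalanced Societies.} Let communities differ in size and gender ratio. In the proof of Proposition \ref{p:seg}, make only the counterpart of $C$ a copy of $C$, and let $\tau_C$ be the matching of $P$ together with this counterpart. The three properties of the multigraph then hold with $k+1$ in place of $\kappa$. So a Pareto optimal $\sigma(\cdot,P)$ is still segregated.

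{\it 2. Many-to-one Matching.} Let communities be districts of students and schools, where the composition includes school capacities, and let IM and Pareto optimality refer to students only. If $\sigma(\cdot,P)$ is Pareto optimal, no student attends a full school in another district. To see this, copy one district at a time as above, including its priorities. In the multigraph, a school of capacity $q$ has degree at most $(k+1)q$, so it can be split into $q$ seats of degree at most $k+1$. K\"onig's theorem gives $k+1$ weak improvements, all of which must equal $\sigma(\cdot,P)$. Hence, in each $\tau_C$, every copy of an assigned student attends a copy of her original school. A full school outside $C$ that admits a student from $C$ would then exceed its capacity in $\tau_C$.

Two questions remain open. For local mechanisms that are not anonymous, Propositions \ref{p:exact} and \ref{p:local} place the limit of exact Pareto optimality between order $\log n$ and $(\log n)^{2+o(1)}$ communities, and I do not know where it lies. For mechanisms that are not local, my positive results apply, but I have no corresponding negative result.

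\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{l:comm}]
{\it (a)} Given $x_{mw}=x$, the rank of $w$ within the community is one plus a binomial variable with parameters $n-1$ and $x$. By Bernstein's inequality, it differs from $nx$ by more than $\delta n(x+\eta)$ with probability at most $2\exp(-c\delta^2n\eta)=2\exp(-c\log^2n)$, for some $c>0$. The same holds for women, and a union bound gives (R1).

For (R2), it suffices to consider $s,t\in[\eta,2]$. Round both up to the form $2^j\eta$. For rounded values, the count is binomial with mean at most $n^2st$, and $n^2st\ge\log^6n$. By Chernoff's bound, it exceeds $2n^2st$ with probability at most $\exp(-(\log n)^6/3)$. There are $O(\log^2n)$ rounded pairs, and rounding costs a factor of at most $4$.

\medskip\noindent{\it (b)} Let $V_{mw}=\min(x_{mw},\delta)\min(y_{mw},\delta)$, and let $G$ be its distribution function. Put $z_0=1/(n\log n)$ and $\Lambda=\log(1/z_0)+2/\delta=(1+o(1))\log n$. For $0<z<\delta^2$,
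\[
G(z)\le z\big(1+\log(1/z)\big)+2z/\delta\le z_0+\Lambda z,
\]
where the second step uses $\log(z_0/z)\le z_0/z-1$. The bound $G(z)\le z_0+\Lambda z$ also holds for $z\ge\delta^2$, because $\Lambda\delta^2\ge1$.

By randomizing at the atom of $G$, we can construct independent uniform variables $U_{mw}\le G(V_{mw})$. Let $A_n$ be their minimum assignment cost. Every perfect matching satisfies $A_n\le nz_0+\Lambda\sum_uV_u$. Since $nz_0\to0$ and $A_n\to\zeta$ in probability, the claim follows.

\medskip\noindent{\it (c)} Let $F$ be the distribution function of $\bar x_{mw}\bar y_{mw}$, which is continuous. Now put $U_{mw}=F(\bar x_{mw}\bar y_{mw})$. These variables are independent and uniform. Let $\nu$ be their optimal assignment and $A_n$ its cost.

I first bound the largest entry used by $\nu$, by an expansion argument in the manner of Talagrand (1995). Call a pair cheap if $U_{mw}\le(\log n)^2/n$. Consider the event that every set of $s\le n/2$ agents of one gender has more than $\min(2s,n/2)$ cheap partners, for all $s\ge1$. It fails with probability at most
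\[
2\sum_{s\ge1}n^{3s}\exp\big(-s(\log n)^2/2\big),
\]
which vanishes faster than every power of $1/n$.

Suppose that the event holds, and draw an arc $u\to v$ between couples of $\nu$, allowing loops, whenever $(m_u,w_v)$ is cheap. Let $j=\lceil\log_2n\rceil$. From any couple $u$, walks of length $j$ reach more than $n/2$ couples, and more than $n/2$ couples reach $u$ by such walks. So $u$ lies on a cycle of at most $2j$ arcs. If this cycle is a loop, $u$ is itself cheap. Otherwise, remarrying along the cycle cannot lower the cost of $\nu$. In both cases $U_u\le2j(\log n)^2/n=O(\eta)$.

For $\eta^2\le z\le\eta$, direct integration gives $F(z)=z\log(z/\eta^2)-z+\eta^2$. Put $z_1=1/(n\log^2n)$. Then $F(z)\ge(1-o(1))z\log n$ uniformly on $[z_1,\eta]$. In particular, $F(\eta)$ exceeds every entry used by $\nu$ when $n$ is large. Thus each couple of $\nu$ satisfies $\bar X_u\bar Y_u\le z_1+(1+o(1))U_u/\log n$, and
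\[
Z(\mu^*)\log n\le Z(\nu)\log n\le(1+o(1))A_n+\frac{1}{\log n}.
\]
When the expansion event fails, we use $Z(\mu^*)\le4n$. The claim follows because $A_n\to\zeta$ in mean square.

\medskip\noindent{\it (d)} Fix a perfect matching $\mu$ and the costs of its couples. The event $\mu^*=\mu$ is increasing in the remaining costs. The event that the given arcs are all improving is decreasing in them, and has probability $\prod X_uY_v$. Harris's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:count}]
Constants in this proof may depend on $r$, so we may assume that $s$ is large. Put $h=\lceil\log s\rceil\ge3$, $b=\lfloor s/h\rfloor$ and $d=(r+1)b$.

On $\mathcal A$, the couples can be ordered so that no improving arc points forward. Hence there are disjoint blocks $B_1,\dots,B_h$, of $b$ couples each, with no improving arc from $B_i$ to $B_j$ for any $i<j$. There are at most $(h+1)^s$ choices of blocks. Fix one, and let $I$ be the expectation of $\prod_u(X_uY_u)^r$ on the event that it has this property.

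Let $t_j=\sum_{u\in B_j}X_u$ and $H_j=t_1+\dots+t_j$. Given the costs of the couples, the property holds with probability at most
\[
\exp\Big(-\sum_{j=1}^{h-1}H_j\sum_{v\in B_{j+1}}Y_v\Big).
\]
Integrate out the wives' costs in $B_2,\dots,B_h$, using
\[
\int_0^1y^re^{-Hy}\,dy\le\frac{r!}{\max(1,H)^{r+1}}.
\]
For the husbands in $B_1,\dots,B_{h-1}$, use the Dirichlet integral. It shows that the image of the measure $\prod_{u\in B_j}X_u^r\,dX_u$ under the sum $t_j$ has density at most $(r!)^bt^{d-1}/(d-1)!$ on $[0,b]$. Bound all other factors by one. This gives
\[
I\le\frac{K^s}{((d-1)!)^{h-1}}\int_{[0,b]^{h-1}}\ \prod_{j=1}^{h-1}\Big(\frac{t_j}{\max(1,H_j)}\Big)^{d-1}dt_1\cdots dt_{h-1}.
\]
The ratios in the product satisfy
\[
\sum_{j=1}^{h-1}\frac{t_j}{\max(1,H_j)}\le\int_0^s\frac{dt}{\max(1,t)}=1+\log s\le2(h-1).
\]
By the inequality of arithmetic and geometric means, the integrand is at most $2^{(h-1)(d-1)}\le K^s$. Also $b/(d-1)!\le d^2/d!\le(4e/b)^d$. Therefore
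\[
I\le K^s\,b^{-(r+1)b(h-1)}.
\]
Finally, $b(h-1)\ge s-h-b$, while $b^{h+b}\le e^{(h+b)\log s}\le K^s$ and $b\ge s/(2h)$. So $I\le K^s(h/s)^{(r+1)s}$. Multiplying by $(h+1)^s$ proves the lemma.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aldous, D. (1992): ``Asymptotics in the random assignment problem,'' {\it Probability Theory and Related Fields}, 93, 507--534.
\item Aldous, D. (2001): ``The $\zeta(2)$ limit in the random assignment problem,'' {\it Random Structures \& Algorithms}, 18, 381--418.
\item Ashlagi, I., M. Braverman, and G. Zhao (2023): ``Welfare distribution in two-sided random matching markets,'' arXiv:2302.08599.
\item Aue, R., T. Klein, and J. Ortega (2020): ``What happens when separate and unequal school districts merge?'' arXiv:2006.13209.
\item Chambers, C. and T. Hayashi (2020): ``Can everyone benefit from economic integration?'' {\it Journal of Public Economic Theory}, 22, 821--833.
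\item Debreu, G. and H. Scarf (1963): ``A limit theorem on the core of an economy,'' {\it International Economic Review}, 4, 235--246.
\item Gale, D. and L. Shapley (1962): ``College admissions and the stability of marriage,'' {\it American Mathematical Monthly}, 69, 9--15.
\item Gersbach, H. and H. Haller (2021): ``Gainers and losers from market integration,'' CEPR Discussion Paper 16087.
\item Hafalir, I., F. Kojima, and B. Yenmez (2022): ``Interdistrict school choice: A theory of student assignment,'' {\it Journal of Economic Theory}, 201, 105441.
\item Harris, T. (1960): ``A lower bound for the critical probability in a certain percolation process,'' {\it Proceedings of the Cambridge Philosophical Society}, 56, 13--20.
\item Immorlica, N., M. Mahdian, and V. Mirrokni (2008): ``Limitations of cross-monotonic cost-sharing schemes,'' {\it ACM Transactions on Algorithms}, 4, article 24.
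\item Janson, S. (1990): ``Poisson approximation for large deviations,'' {\it Random Structures \& Algorithms}, 1, 221--229.
\item Kamada, Y. and F. Kojima (2026): ``Choice or competition: Does integration benefit everyone?'' {\it Theoretical Economics}, 21, 1--21.
\item Knuth, D. (1976): {\it Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}, Presses de l'Universit\'e de Montr\'eal.
\item K\"onig, D. (1916): ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' {\it Mathematische Annalen}, 77, 453--465.
\item Kumar, R., K. Manocha, and J. Ortega (2022): ``On the integration of Shapley--Scarf markets,'' {\it Journal of Mathematical Economics}, 100, 102637.
\item Ortega, J. (2018): ``Social integration in two-sided matching markets,'' {\it Journal of Mathematical Economics}, 78, 119--126.
\item Ortega, J. (2019): ``The losses from integration in matching markets can be large,'' {\it Economics Letters}, 174, 48--51.
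\item Pittel, B. (1989): ``The average number of stable matchings,'' {\it SIAM Journal on Discrete Mathematics}, 2, 530--549.
\item Pittel, B. (1992): ``On likely solutions of a stable marriage problem,'' {\it Annals of Applied Probability}, 2, 358--401.
\item Sprumont, Y. (1990): ``Population monotonic allocation schemes for cooperative games with transferable utility,'' {\it Games and Economic Behavior}, 2, 378--394.
\item Talagrand, M. (1995): ``Concentration of measure and isoperimetric inequalities in product spaces,'' {\it Publications Math\'ematiques de l'IH\'ES}, 81, 73--205.
\end{list}

\end{document}
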